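# The Price of Reducing Correlated Contents to Common Subfiles in Cache-Aided Gaussian Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lossless delivery of $N$ correlated files over a Gaussian broadcast channel (BC) is studied, for users with equal caches and worst-case demands. A common approach first converts the files into shared subfiles with a Gray–Wyner code, and then treats the subfiles as independent. The price of this reduction is defined as the factor by which the source rate must be lowered before the best such scheme meets the optimal transmit power. Its worst case is taken over all finite-alphabet memoryless sources, source rates and cache sizes, and over all channels with at most $K$ users whose squared gains differ by a factor of at most $\sigma$. This worst case is shown to be within a factor of 24 of
$$\min\big\{K^{1/2},\;N^{1/3},\;\max\{\sigma,(\sigma N)^{1/5}\}\big\}.$$
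With no limit on the number of users, it is therefore $\Theta(N^{1/5})$ for equal gains and $\Theta(N^{1/3})$ for arbitrary gains, and the latter loss occurs even without caches. If only private and common-to-all subfiles are allowed, the exponents become $1/4$ and $1/2$. For files that are linear functions of a uniform vector, the price is at most $8(1+\log_2N)$.

## I. Introduction

Filling user caches ahead of demand lowers the load on a wireless network at peak times, and coded caching [2] adds to this gain by making one transmission useful to several users. Further savings are possible when the files are correlated, as with versions of a software package or views of one scene.

A convenient model of correlation was introduced in [3]. Each subset of the files shares a subfile of its own, and the subfiles are independent. The number of files that share a subfile is its *commonness level*. Yang, Hassanzadeh, Gündüz and Erkip [1] bound the power needed to deliver such a library over a Gaussian BC. They motivate the model by observing that files with any joint distribution can be brought into this form by a Gray–Wyner code [4]. We ask how much can be lost in that step, when everything after it is done optimally.

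For an error-free link, the two-step approach is analyzed in [5], which is the closest earlier work. For two users and two or three files, it is optimal for a range of cache sizes, and within half of a conditional entropy otherwise. Compression against reference files is proposed in [6], and single-cache problems are related to the Gray–Wyner network in [7], [8]. Subfile libraries with one commonness level and uncoded placement are treated in [9]. Gray–Wyner networks with one description for each subset of decoders also arise in database storage [10]. We know of no published result on how the loss of the reduction grows with the number of files.

Noisy delivery of independent files is considered in [11], which gives a converse for degraded BCs, and in [12], which studies transmit power. Unequal channels matter for our question. A weak user needs each file to have a short description, while a crowd of strong users needs many files together to have a short description. A Gray–Wyner code must meet both needs before the demands are known.

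In this paper we determine the worst-case price up to a constant factor, as a function of the number of files, a bound on the number of users, and a bound on the spread of the gains (Theorems 2 and 3). The upper bound uses the multicast pattern of [2] as a Gray–Wyner code, with files in the role of users. This code describes any finite-alphabet memoryless library at no more than twice its joint entropy, while each file needs subfiles totalling at most twice the largest file entropy. The lower bound uses files that are random points on a random polynomial curve. It holds for arbitrary Gray–Wyner codes, coded placement and joint cache-channel coding. We also determine the order of the worst-case price when only private and common-to-all subfiles are used, and show that linear libraries lose at most a logarithmic factor.

Section II gives the system model, and Section III the lower bound. A two-step scheme is presented in Section IV, and a scheme that avoids the reduction in Section V. Section VI evaluates the results, and Section VII concludes.

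*Notations:* We write $[i:j]=\{i,\dots,j\}$, $[j]=[1:j]$ and $V_{\mathcal I}=(V_i:i\in\mathcal I)$. Logarithms are to base 2, and $C(x)=\frac12\log(1+x)$. Roundings that change rates by $o(1)$ are omitted.

## II. System Model

A server holds files $W_1,\dots,W_N$ and serves $K$ users in $n$ channel uses. In the *placement phase*, user $k$ stores an arbitrary function $Z_k$ of the files, of at most $nM$ bits. In the *delivery phase*, the demand vector $\mathbf d\in[N]^K$ is revealed to everyone, and the server sends $X^n$ with $\|X^n\|^2\le nP$. User $k$ observes $Y_k^n$, which is $h_kX^n$ plus white Gaussian noise of unit variance, and must recover $W_{d_k}$. The gains are known in both phases and satisfy $0<h_1^2\le\dots\le h_K^2$. We put
$$C_k=C(h_k^2P),\qquad \nu_k=1/h_k^2,\qquad \nu_{K+1}=0 .$$
The pair $(M,P)$ is *achievable* if some sequence of codes has vanishing error probability for every $\mathbf d$. We consider two kinds of library.

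- In a *source library*, the files are $\kappa n$ independent samples of a finite-alphabet vector $(V_1,\dots,V_N)$. We call $\kappa$ the *source rate*, and denote the infimum of achievable powers by $P^*(M,\kappa)$.
- In a *subfile library*, $W_i=(\overline W_{\mathcal S}:i\in\mathcal S\subseteq[N])$, where the subfiles are independent and uniform with given rates. This is the model of [1], except that subfiles of the same level may have different rates.

In both cases we write $H_{\mathcal I}=\lim_n H(W_{\mathcal I})/n$.

A tuple $(R_{\mathcal S})$ is *admissible* for a source if $m$ samples can be encoded into descriptions of $mR_{\mathcal S}+o(m)$ bits, one for each nonempty $\mathcal S\subseteq[N]$, such that the descriptions with $i\in\mathcal S$ determine file $i$ with vanishing error probability. A *two-step scheme* consists of an admissible tuple and any code for the subfile library with rates $\kappa R_{\mathcal S}$. The infimum of the powers achievable by two-step schemes is denoted by $P^{\rm GW}(M,\kappa)$.

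**Remark 1.** As in [5], the second step does not use any dependence left among the descriptions. Adding known random pads makes them independent and uniform, so a subfile code can carry them at every source rate below $\kappa$. The tuple may be chosen with knowledge of $M$ and the gains.

**Definition 1.** The *price* of the reduction for a given source, channel, $M$ and $\kappa$ is
$$\inf\{\gamma\ge1:\;P^{\rm GW}(M,\kappa/\gamma)\le P^*(M,\kappa)\}.$$
Let $\Gamma(N,K,\sigma)$ be its supremum over all systems with $N$ files, at most $K$ users, and ratio of largest to smallest squared gain at most $\sigma$. Let $\Gamma_0$ be the same supremum restricted to $M=0$. Let $\Gamma_2$ be the supremum when two-step schemes must have $R_{\mathcal S}=0$ for $1<|\mathcal S|<N$.

Dividing $\kappa$ by $\gamma$ gives the scheme $\gamma$ times more channel uses and $\gamma$ times more cache per source sample. We compare $\Gamma$, $\Gamma_0$ and $\Gamma_2$ with
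$$\begin{aligned}
G&=\min\{K^{1/2},\,N^{1/3},\,\max\{\sigma,(\sigma N)^{1/5}\}\},\\
G_0&=\min\{K^{1/2},\,N^{1/3},\,\sigma\},\\
G_2&=\min\{K^{1/2},\,N^{1/2},\,\max\{\sigma,(\sigma N)^{1/4}\}\}.
\end{aligned}$$

Both of our schemes rely on superposition coding in the following form.

**Proposition 1** ([15]). Consider $K$ message layers with rates $\rho_k$ and *cumulative rates* $S_k=\rho_1+\dots+\rho_k$. Every user $k$ can reliably decode layers $1,\dots,k$ at any power greater than
$$\Pi(\mathbf S)=\sum_{k=1}^K\nu_k(2^{2\rho_k}-1)\prod_{j<k}2^{2\rho_j}=\sum_{k=1}^K(\nu_k-\nu_{k+1})(2^{2S_k}-1).$$

The messages may have any joint distribution, since the error probability of a random superposition code does not depend on their values. The second expression shows that $\Pi$ is convex and nondecreasing in $\mathbf S$, and that
$$\Pi(\mathbf 0)=0,\qquad \Pi(C_1,\dots,C_1)=P,\qquad \Pi(0,C_2,\dots,C_2)=P\ \text{ if }K\ge2. \tag{1}$$

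## III. Lower Bound

This section bounds the resources that a two-step scheme needs for one particular source. We begin with a lemma that applies to both kinds of library. Part (a) is the cut-set argument of [2]. Part (b) follows [11] in giving each user the caches and files of the weaker users, with the demands chosen greedily.

**Lemma 1.** Let $(M,P)$ be achievable.

(a) If $k\in[K]$, $s$ is a positive integer and $|\mathcal I|\le ks$, then $H_{\mathcal I}\le kM+sC_k$.

(b) There are $0\le S_1\le\dots\le S_K\le C_K$ with $\Pi(\mathbf S)\le P$ such that
$$H_{\mathcal I}\le kM+S_k+\frac{|\mathcal I|}{k}S_k\qquad\text{for all }k\in[K],\ \mathcal I\subseteq[N]. \tag{2}$$

*Proof.* (a) Take $s$ demand vectors in which users $1,\dots,k$ together request every file of $\mathcal I$, and run them with independent noises. The outputs of user $k$ can be degraded to imitate those of the weaker users. Together with $Z_1,\dots,Z_k$, these $s$ outputs therefore determine $W_{\mathcal I}$ with vanishing error probability. They carry at most $nsC_k$ bits about the files, and Fano's inequality gives the claim.

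(b) Fix $n$ and let $T_0$ be constant. For $k=1,\dots,K$, let $d_k$ maximize $H(W_i|T_{k-1},Z_k)$ over $i$. Call the maximum $n\rho_k$, and put $T_k=(T_{k-1},Z_k,W_{d_k})$ and $S_k=\rho_1+\dots+\rho_k$. For $j\le k$,
$$H(W_{\mathcal I})\le H(T_{j-1},Z_j)+n|\mathcal I|\rho_j\le n(kM+S_k+|\mathcal I|\rho_j).$$
Averaging over $j\in[k]$ gives (2) at blocklength $n$.

Now use this demand vector, and let $\tilde Y_k=Y_k^n/h_k$. Put $Q_0=P$, and define $Q_k\ge0$ through the differential entropy $\mathsf h(\tilde Y_k|T_k)=\frac n2\log 2\pi e(\nu_k+Q_k)$. Then
$$\mathsf h(\tilde Y_k|T_{k-1})\le\tfrac n2\log2\pi e(\nu_k+Q_{k-1}).$$
For $k=1$ this follows from the power constraint. For $k>1$ it is the conditional entropy power inequality, as in [16], since $\tilde Y_{k-1}$ is distributed as $\tilde Y_k$ plus independent noise of variance $\nu_{k-1}-\nu_k$. By Fano's inequality,
$$\rho_k-o(1)\le\frac1nI(T_k;\tilde Y_k|T_{k-1})\le\rho_k':=\frac12\log\frac{\nu_k+Q_{k-1}}{\nu_k+Q_k}.$$
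Unfolding $Q_{k-1}=\nu_k(2^{2\rho'_k}-1)+2^{2\rho'_k}Q_k$ gives $P\ge\Pi(\mathbf S')$, where $\mathbf S'$ lists the cumulative sums of the $\rho_k'$. Along a subsequence on which $\mathbf S$ converges, we obtain (2) and $\Pi(\mathbf S)\le P$. The last term of $\Pi$ gives $S_K\le C_K$. ∎

**Example 1 (curve source).** Let $b,D$ be positive integers, and let $q>2D$ be a power of two. Let $F:\mathbb F_q\to\mathbb F_q^b$ have as coordinates $b$ independent uniform polynomials of degree less than $D$. Let $A_1,\dots,A_N$ be uniform on $\mathbb F_q$, independent of each other and of $F$. The *curve source* is
$$V_i=(A_i,F(A_i)),\qquad i\in[N].$$
We call $A_i$ the *address* and $F(A_i)$ the *value*. Both $F$ and the addresses are drawn afresh for each sample.

The next lemma says that descriptions can supply the values of a file only by containing much of $F$ or by depending on that file's addresses. Incidence distributions are a known source of mutual information that cannot be extracted [17], and polynomial evaluation is a standard hard problem for data structures [18]. The proof uses conditionally independent copies, a device from [19].

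**Lemma 2.** Let $(R_{\mathcal S})$ be admissible for the curve source, and let $\mathfrak H$ be any family of nonempty subsets of $[N]$. Put
$$r=\sum_{\mathcal S}\frac{|\mathcal S|}NR_{\mathcal S},\qquad v=\sum_{\mathcal S\notin\mathfrak H}\frac{|\mathcal S|}NR_{\mathcal S},\qquad B=\sum_{\mathcal S\in\mathfrak H}R_{\mathcal S}.$$
Then
$$b\log\frac q{2D}\le\frac rD+v+\frac{(b+1)B}N. \tag{3}$$

*Proof.* Bold letters denote blocks of $m$ samples. Let $U$ collect the descriptions indexed by $\mathfrak H$, and put $m\iota_i=I(\mathbf A_i;U|\mathbf F)$. The $\mathbf A_i$ are independent given $\mathbf F$, so
$$\sum_i\iota_i\le H(U)/m\le B+o(1). \tag{4}$$

Fix $i$. Let $r_i$ be the total rate of the descriptions whose index contains $i$, and let $v_i$ be the part of it outside $\mathfrak H$. Let $U'$ be the part of $U$ whose indices contain $i$. Then
$$\begin{aligned}
H(U')&\le mr_i+o(m),\\
H(\mathbf A_i|\mathbf F,U')&\ge m(\log q-\iota_i),\\
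H(\mathbf F(\mathbf A_i)|U',\mathbf A_i)&\le mv_i+o(m),
\end{aligned}\tag{5}$$
where the last line follows from Fano's inequality.

Given $(\mathbf F,U')$, draw $\mathbf A^1,\dots,\mathbf A^D$ independently from the conditional law of $\mathbf A_i$. Each copy satisfies (5). Write $\mathbf A^*$ for all the copies and $\mathbf F(\mathbf A^*)$ for their values. By the chain rule,
$$mDb\log q=H(\mathbf F)\le H(U')+I(\mathbf F;\mathbf A^*|U')+H(\mathbf F(\mathbf A^*)|U',\mathbf A^*)+H(\mathbf F|\mathbf A^*,\mathbf F(\mathbf A^*)). \tag{6}$$
By conditional independence, the second term is at most $mD\log q-DH(\mathbf A_i|\mathbf F,U')\le mD\iota_i$. The third is at most $mDv_i+o(m)$.

For the fourth, let $\pi_{j\tau}$ be the probability that, in sample $\tau$, the address $A^j_\tau$ repeats one of $A^1_\tau,\dots,A^{j-1}_\tau$. A sample with $w$ repetitions has $D-w$ distinct addresses, whose values leave $q^{bw}$ possibilities for $F_\tau$. The fourth term is thus at most $b\log q\sum_{j,\tau}\pi_{j\tau}$. Conditional independence also gives
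$$m(\log q-\iota_i)\le H(\mathbf A^j|\mathbf A^1,\dots,\mathbf A^{j-1})\le\sum_\tau\big[1+\log D+(1-\pi_{j\tau})\log q\big].$$
The second inequality holds because an address can be specified by saying whether it is a repetition, and then giving either an earlier index or a field element. Hence the fourth term is at most $mDb(\iota_i+\log2D)$.

Dividing (6) by $mD$ yields
$$b\log\frac q{2D}\le\frac{r_i}D+v_i+(b+1)\iota_i+o(1).$$
Average over $i$, use (4), and let $m\to\infty$. ∎

**Theorem 1.** If a two-step scheme achieves $(M,P)$ for the curve source at rate $\kappa$, then for all $k\in[K]$ and all positive integers $s$,
$$\kappa b\log\frac q{2D}\le\frac{M+C_1}D+\frac e{e-1}\max\Big\{1,\frac{(b+1)ks}N\Big\}\Big(\frac Ms+\frac{C_k}k\Big). \tag{7}$$
If $N\ge2$ and the scheme uses only levels $1$ and $N$, then also
$$\kappa b\log\frac q{2D}\le\Big(\frac1D+\frac{b+1}N\Big)(M+C_1)+\max\Big\{1,\frac{ks}N\Big\}\Big(\frac Ms+\frac{C_k}k\Big). \tag{8}$$

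*Proof.* We apply Lemma 1(a) to the subfile library, for which $H_{\mathcal I}=\kappa\sum_{\mathcal S\cap\mathcal I\ne\emptyset}R_{\mathcal S}$. Single files give $\kappa r\le M+C_1$.

Put $z=ks$ and $\mathfrak H=\{\mathcal S:|\mathcal S|\ge N/z\}$. Form $\mathcal I$ from $z$ independent uniform draws from $[N]$. It meets $\mathcal S$ with probability
$$1-(1-|\mathcal S|/N)^z\ge(1-1/e)\min\{1,z|\mathcal S|/N\}.$$
Taking expectations gives $\kappa(1-1/e)(B+zv)\le kM+sC_k$. Substituting both bounds into (3) proves (7).

For (8), take $\mathfrak H=\{[N]\}$, so that $B\le r$ and $v$ is the mean private rate. The $\min\{z,N\}$ files with the largest private rates give $\kappa v\min\{z,N\}\le kM+sC_k$. Substitute into (3) again. ∎

## IV. Gray–Wyner Coding by Coded Multicasting

We now construct a two-step scheme for an arbitrary source. Its first step applies the multicast pattern of [2] to the $N$ Gray–Wyner decoders. As in coded distributed computing [13], a decoder that holds a segment of the data can compute what the others need from that segment. An example shows the idea.

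**Example 2.** Take nine files of unit entropy with joint entropy 3. Split the samples into nine equal segments, and let $W_{i,j}$ be segment $j$ of file $i$, compressed. Subfile $\overline W_{\{i\}}$ describes segment $i$ of the *whole library*, and
$$\overline W_{\{i,j\}}=W_{i,j}\oplus W_{j,i}.$$
Decoder $i$ computes $W_{j,i}$ from $\overline W_{\{i\}}$, and so obtains $W_{i,j}$. It uses rate $3/9+8/9=11/9$, while the library has total rate $3+36/9=7$ in place of 9. Only the entropies of the source were used.

### A. Proposed Scheme

**1) Compression Phase.** As in [6], choose a set $\mathcal J$ of reference files, possibly empty. Describe them in a common-to-all subfile of rate $H(V_{\mathcal J})$. Put
$$\delta_0=\max_iH(V_i|V_{\mathcal J}),\qquad\Delta_0=H(V_{[N]}|V_{\mathcal J}),$$
so that $\delta_0\le\Delta_0\le N\delta_0$.

**Lemma 3.** The reference subfile can be completed to an admissible tuple by further subfiles of total rate at most $2\Delta_0$, of which each file uses rate at most $2\delta_0$. Subfiles of the same level have the same rate.

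*Proof.* Assume $\delta_0>0$, since otherwise nothing is needed. Fix $t\in[0:N-1]$, and split the samples into equal segments indexed by the $t$-subsets $\mathcal T$ of $[N]$. Let $W_{i,\mathcal T}$ be a fixed-length codeword for segment $\mathcal T$ of file $i$ given the references, at rate $\delta_0/\binom Nt$ per sample of the whole block.

If $t\ge1$, let $\overline W_{\mathcal T}$ describe segment $\mathcal T$ of all files given the references, at rate $\Delta_0/\binom Nt$. For $|\mathcal S|=t+1$, let
$$\overline W_{\mathcal S}=\bigoplus_{j\in\mathcal S}W_{j,\mathcal S\setminus\{j\}}.$$
If $t+1=N$, this is appended to the reference subfile.

Decoder $i$ recovers all files on the segments whose index contains $i$. If $i\notin\mathcal T$, it can therefore compute every term of $\overline W_{\mathcal T\cup\{i\}}$ other than $W_{i,\mathcal T}$, and recover that term too. The rate per file and the total rate are
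$$\frac tN\Delta_0+\frac{N-t}N\delta_0\qquad\text{and at most}\qquad\Delta_0+\frac{N-t}{t+1}\delta_0. \tag{9}$$
The choice $t=\lceil N\delta_0/\Delta_0\rceil-1$ gives the claim. ∎

**2) Placement Phase.** Half of each cache stores as much of the reference subfile as fits, the same bits at every user. Suppose the other subfiles have total rate at most $B$ and rate at most $r$ per file, in bits per channel use, and that cache capacity $M'$ is available for them.

- If $M'\ge B$, they are stored entirely.
- Otherwise, if $M'\le r$, nothing is stored.
- Otherwise, put $\mu=M'/B$. Split each subfile into parts indexed by $\mathcal T\subseteq[K]$, of relative size $\mu^{|\mathcal T|}(1-\mu)^{K-|\mathcal T|}$, as in [14]. User $k$ stores the parts with $k\in\mathcal T$, which form a fraction $\mu$.

**3) Delivery Phase.** The uncached part of the reference subfile is sent in layer 1. In the second case above, layer $k$ carries the subfiles of $W_{d_k}$ that are not in an earlier layer.

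In the third case, for each nonempty $\mathcal U\subseteq[K]$, the server forms the XOR over $k\in\mathcal U$ of the parts of $W_{d_k}$ indexed by $\mathcal U\setminus\{k\}$. Each member of $\mathcal U$ knows all terms but its own. As in [12], the XOR is sent in layer $\min\mathcal U$. By the binomial theorem, the XORs in layer $k$ have rate at most $r(1-\mu)^k$.

In every case, the non-reference subfiles add at most
$$\min\{kr,\;B,\;rB/M'\} \tag{10}$$
to the $k$-th cumulative rate. Here and below, a term with denominator zero is dropped from a minimum. They add nothing if $M'\ge B$.

### B. Achievable Transmit Power

With suitable references, the scheme meets the optimal power at a reduced source rate.

**Theorem 2.** For all $N,K\ge1$ and $\sigma\ge1$,
$$\Gamma\le24G,\qquad\Gamma_0\le24G_0,\qquad\Gamma_2\le24G_2 .$$
If each $V_i$ is a fixed linear function of one uniform vector over a finite field, then the price is at most $8(1+\log N)$ for every channel, $M$ and $\kappa$. All these bounds are achieved with subfile rates that depend only on the commonness level.

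*Proof.* See Appendix A. ∎

## V. Joint Compression and Caching

We next give a scheme for the curve source that does not pass through subfiles. It caches the curve, and sends only the addresses that are actually requested. Put $\theta=\kappa\log q$.

### A. Proposed Scheme

**1) Placement Phase.** For each sample, the server chooses a map $\widehat F$ of degree less than $D$ that passes through all $N$ observed points. Such a map exists because $F$ is one. For $\mu\in(0,1)$, it splits the samples into segments indexed by $\mathcal T\subseteq[K]$, of relative size $\mu^{|\mathcal T|}(1-\mu)^{K-|\mathcal T|}$. User $k$ stores $\widehat F$ on the segments with $k\in\mathcal T$. This needs $M\ge\mu\theta Db$.

**2) Delivery Phase.** Layer 1 carries $W_{d_1}$. Layer 2 carries the addresses of the $K$ requested files. For each nonempty $\mathcal U\subseteq[K]$, it also carries the XOR over $k\in\mathcal U$ of the values of file $d_k$ on segment $\mathcal U\setminus\{k\}$.

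A user $k\ge2$ knows all requested addresses, so it can compute every requested value on its cached segments. It then obtains its remaining values from the XORs. When there are no caches, the server sends $\widehat F$ in place of the XORs. The rates are
$$\rho_1=\theta(b+1),\qquad\rho_2\le\begin{cases}\theta(K+b/\mu)&\text{with caches},\\ \theta(K+Db)&\text{without caches}.\end{cases} \tag{11}$$
By (1) and convexity,
$$\rho_1/C_1+\rho_2/C_2<1\quad\Longrightarrow\quad P^*(M,\kappa)<P. \tag{12}$$

Comparing this scheme with Theorem 1 shows that the first three bounds of Theorem 2 have the right order.

**Theorem 3.** (a) For all $N,K\ge1$ and $\sigma\ge1$,
$$\Gamma\ge G/24,\qquad\Gamma_0\ge G_0/24,\qquad\Gamma_2\ge G_2/24 .$$

(b) Let $L=\lfloor N^{1/3}\rfloor\ge12$ and $P>0$. There is a system with $N$ files, $L^2$ users, no caches and $h_1=1$ in which
$$P^*(0,\kappa)<P\qquad\text{and}\qquad P^{\rm GW}(0,\kappa)\ge(1+P)^{(L-1)/11}-1 .$$

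*Proof.* See Appendix B. ∎

**Remark 2.** These are worst-case statements, and the alphabets in the examples grow with $N$. Part (a) uses a low signal-to-noise ratio to respect the limit $\sigma$. Part (b) holds for every $P$, with a gain spread that depends on $P$ and $N$. The constants have not been optimized.

## VI. Numerical Results

We first evaluate Theorems 2 and 3 when the limit on the number of users is inactive, for instance when $K\ge N$. The orders of the worst-case price are as follows.

| | Equal gains | Arbitrary gains |
|---|---|---|
| All levels, no caches | $1$ | $N^{1/3}$ |
| All levels, any cache size | $N^{1/5}$ | $N^{1/3}$ |
| Levels $1$ and $N$, any cache size | $N^{1/4}$ | $N^{1/2}$ |

For $\sigma=N^x$, the exponent of $\Gamma$ is $(1+x)/5$ up to $x=1/4$, then $x$ up to $x=1/3$, and $1/3$ thereafter. Caches thus affect the exponent only when $x<1/4$.

We next evaluate Lemma 3 without references. Take $N=D^2$ files of unit entropy, any $D$ of which are independent and determine the rest, as for the symbols of a Reed–Solomon code. By (9), the total rate is $B=2D-1+1/D$, and the rate per file is $1+(1-1/D)^2$.

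For comparison, a code with only a common rate $R_0$ and mean private rate $v$ must have $R_0+Dv\ge D$. If its total rate $R_0+D^2v$ is at most $B$, its mean rate per file is at least $D+1-B/D$.

| $N$ | Joint entropy | Total rate | Rate per file, Lemma 3 | Rate per file, levels $1$ and $N$ |
|---|---|---|---|---|
| 9 | 3 | 5.33 | 1.44 | $\ge2.22$ |
| 100 | 10 | 19.10 | 1.81 | $\ge9.09$ |
| 10000 | 100 | 199.01 | 1.98 | $\ge99.00$ |

The intermediate commonness levels help here even though the files are pairwise independent.

## VII. Conclusions

We have determined, up to a constant factor, the worst-case price of converting a finite-alphabet memoryless library into independent subfiles before caching and delivery over a Gaussian BC. With no limit on the gains or the number of users, it grows as $N^{1/3}$, compared with $N^{1/2}$ when only private and common-to-all subfiles are used. For linear libraries it is at most logarithmic, so the polynomial loss requires nonlinear correlation. We have not determined the best constants, or whether the logarithm for linear libraries is necessary.

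## Appendix A: Proof of Theorem 2

Let $(M,P)$ be achievable for the source at rate $\kappa$, and take $\mathbf S$ from Lemma 1(b). It suffices to show that $P^{\rm GW}(M,\kappa/\gamma)\le P$ for the stated factor $\gamma$. The bounds are nondecreasing in $K$, so we may take $K$ to be the actual number of users.

Relabel the files greedily, so that file $j$ has the largest conditional entropy given files $1,\dots,j-1$. The increments $\delta_j=H_{[j]}-H_{[j-1]}$ are then nonincreasing. By Lemma 1(a), $\delta_1\le c:=M+C_1$.

**Choice of references.** Put $L=6G$, so that $L\ge6$. Let $\mathcal J$ be the longest initial segment of $[N]$ with $H_{\mathcal J}\le2Lc$. Put $\delta=\kappa\delta_0$ and $\Delta=\kappa\Delta_0$, and run the scheme of Section IV at source rate $\kappa/(4L)$.

The reference subfile has rate at most $(M+C_1)/2$, so at most $C_1/2$ of it is transmitted. For the other subfiles, (10) applies with $r=\delta/(2L)$, $B=\Delta/(2L)$ and $M'=M/2$. We claim that
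$$\min\Big\{k\delta,\;\Delta,\;\frac{\delta\Delta}{LM}\Big\}\le LS_k\qquad\text{for all }k\in[K]. \tag{13}$$
Given (13), the cumulative rates are at most $(C_1+S_k)/2$. By (1) and convexity, the value of $\Pi$ is then at most $P$, as required.

Suppose that (13) fails for some $k$, and write $S=S_k$. Then $\delta>0$ and
$$k\delta>LS,\qquad\Delta>LS,\qquad\delta\Delta>L^2MS. \tag{14}$$

**Step 1: the number of users.** Let $\mathcal I$ consist of $\mathcal J$ and the next file, whose increment is $\delta\le c$. Then $H_{\mathcal I}>2Lc$ and $H_{\mathcal I}\ge|\mathcal I|\delta$. Dividing (2) by $H_{\mathcal I}$ gives
$$1\le\frac{jM+S}{2Lc}+\frac S{j\delta}\qquad\text{for }j\in[k].$$
The case $j=1$ shows that $S>0$. Take $j=\lceil3S/\delta\rceil$, which is at most $k$ by (14). Then $\frac43Lc\le M+S+3MS/\delta$. Since $M\le Lc/3$,
$$Lc\le S+3MS/\delta. \tag{15}$$
As $\delta\le c$ and $M\le c$, this implies
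$$S/\delta\ge L/4. \tag{16}$$
The first inequality in (14) now gives $L<2K^{1/2}$.

**Step 2: the number of files.** Take $j=\lceil LS/\delta\rceil$. Then $j\le k$ by (14), and $j\le2LS/\delta$ by (16). Applying (2) to $[N]$ and using (14),
$$\Delta\le\frac{2LMS}\delta+S+\frac{N\delta}L<\frac{3\Delta}L+\frac{N\delta}L .$$
Since $L\ge6$, we get $\Delta<2N\delta/L$. With (14), this yields
$$L^2S/\delta<2N,\qquad L^3MS/\delta^2<2N. \tag{17}$$
The first of these and (16) give $L<2N^{1/3}$.

**Step 3: the spread of the gains.** By concavity of $C$, we have $S\le C_K\le\sigma C_1\le\sigma c$. If $L\ge2\sigma$, then (15) gives $MS/\delta\ge Lc/6$. Since $MS\le\sigma c^2$,
$$\frac{MS}{\delta^2}=\frac{(MS/\delta)^2}{MS}\ge\frac{L^2}{36\sigma}. \tag{18}$$
By (17), $L^5<72\sigma N$. So in either case $L<3\max\{\sigma,(\sigma N)^{1/5}\}$.

The three steps give $L<3G$, a contradiction. Hence (13) holds and $\Gamma\le4L=24G$.

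**No caches.** Take $L=6G_0$. Steps 1 and 2 are unchanged, and (15) with $M=0$ gives $L\le\sigma$. Thus $L<2G_0$, again a contradiction.

**Levels 1 and $N$.** Take $L=6G_2$. In place of Lemma 3, give each file a private subfile of rate $\delta_0$ that describes it given the references. Condition (13) is then sufficient with $\Delta$ replaced by $N\delta$.

If it fails, Step 1 is unchanged, and (18) still holds whenever $L\ge2\sigma$. The last two inequalities of (14) become $N>LS/\delta$ and $N>L^2MS/\delta^2$. They give $L<2N^{1/2}$, and either $L<2\sigma$ or $L^4<36\sigma N$. Thus $L<3G_2$, a contradiction.

**Linear sources.** Let $\mathcal V_i$ be the space of linear functionals spanned by the coordinates of $V_i$, so that entropy is proportional to dimension. Put $\ell=1+\lfloor\log N\rfloor$, and let $\mathcal F_u$ be the sum of the $\mathcal V_i$ with $i<2^u$. For $u\in[0:\ell-1]$, choose $\mathcal E_u$ with $\mathcal F_{u+1}=\mathcal F_u\oplus\mathcal E_u$. Let $p_u$ be the projection of $\mathcal F_\ell=\bigoplus_u\mathcal E_u$ onto $\mathcal E_u$.

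For each $u$, the spaces $p_u(\mathcal V_i)$ define a component library that is a function of the source. File $i$ is determined by its $\ell$ components. Fix $u$, and put $\delta=\delta_{2^u}$ and $\Delta=2^u\delta$. Since $p_u$ vanishes on $\mathcal F_u$, each file of this component has entropy at most $\delta$ per channel use. The whole component lies in $\mathcal E_u$, so its entropy is at most $\Delta$. Also $\Delta\le H_{[2^u]}$.

Encode each component by Lemma 3 without references, at source rate $\kappa/(8\ell)$, and give it cache capacity $M/\ell$. Then (10) applies with $r=\delta/(4\ell)$ and $B=\Delta/(4\ell)$. If $\Delta\le4M$, the component is cached entirely.

Otherwise (13) holds with $L=4$. If it did not, (14) would hold, and $j=\lfloor4S/\delta\rfloor+1$ would be at most $k$. Applying (2) to $[2^u]$ would then give
$$\Delta\le M+\frac{4MS}\delta+S+\frac\Delta4<\Delta .$$
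Each component therefore adds at most $S_k/\ell$ to the $k$-th cumulative rate. The total is at most $S_k$, so the price is at most $8\ell$. ∎

## Appendix B: Proof of Theorem 3

(a) Let $G'$ be $G$, $G_0$ or $G_2$, according to the bound being proved. Prices are at least 1, so assume $G'>24$. Put
$$L=\lfloor G'\rfloor,\qquad a=\lceil L/\sigma\rceil\in[L].$$
Use the curve source with $b=L-1$, $D=La$ and $q\ge(2D)^{200}$, so that $\log(q/(2D))\ge0.995\log q$. Take $k=L^2\le K$ users, with $h_1^2=1$ and all other squared gains equal to $L/a\in[1,\sigma]$.

The ratio $C_2/C_1$ is at most $L/a$, and tends to $L/a$ as $P\to0$. Choose $P$ so that it is at least $3L/(4a)$, and choose $\kappa$ so that $\theta=C_1/(4La)$. Then
$$C_1=4\theta La,\qquad3\theta L^2\le C_2=C_k\le4\theta L^2 .$$
If $a=1$, put $M=0$ and $s=1$. If $a>1$, put $M=\theta La$, $\mu=1/L$ and $s=La$, and note that $M\ge\mu\theta Db$.

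In both cases, (11) with $L^2$ users gives $\rho_1=\theta L$ and $\rho_2\le2\theta L^2$. Since $\frac14+\frac23<1$, (12) gives $P^*(M,\kappa)<P$. Moreover,
$$\frac{M+C_1}D\le5\theta,\qquad\frac Ms+\frac{C_k}k\le5\theta. \tag{19}$$

Let $\gamma$ satisfy $P^{\rm GW}(M,\kappa/\gamma)\le P^*(M,\kappa)$. Then some two-step scheme achieves $(M,P)$ at rate $\kappa/\gamma$. Theorem 1 applies, with left-hand side at least $0.995(L-1)\theta/\gamma$. We bound the right-hand side in each case, using that $a>1$ implies $\sigma<L$ and $a\le2L/\sigma$.

- *Case $G'=G$.* If $a=1$, then $(b+1)ks=L^3\le N$. If $a>1$, then $L^5\le\sigma N$, so $(b+1)ks=L^4a\le2N$. By (19), the right-hand side of (7) is at most $\big(5+\frac{10e}{e-1}\big)\theta<20.82\,\theta$.
- *Case $G'=G_0$.* Here $L\le\sigma$, so $a=1$ and $M=0$. The same bound holds.
- *Case $G'=G_2$.* If $a=1$, then $ks=(b+1)D=L^2\le N$. If $a>1$, then $L^4\le\sigma N$, so $ks=L^3a\le2N$ and $(b+1)D=L^2a\le N$. The right-hand side of (8) is at most $20\,\theta$.

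In all cases, $\gamma\ge(L-1)/21\ge(G'-2)/21\ge G'/24$.

(b) Take the curve source with $b=L-1$, $D=L$ and $q\ge(2D)^{200}$. Put $M=0$ and $h_1=1$, and choose $\kappa$ so that $\theta=C(P)/(4L)$. Give the other $L^2-1$ users the gain $h>1$ defined by $C(h^2P)=4\theta L^2$. Then (11) and (12) give $P^*(0,\kappa)<P$.

Suppose a two-step scheme achieves power $P'$ at rate $\kappa$, and put $g=\max\{1,C(P')/C(P)\}$. The function $(1+x)^g-1$ is convex and vanishes at zero, so
$$h^2P'\le h^2\big((1+P)^g-1\big)\le(1+h^2P)^g-1 .$$
Thus $C(P')\le4g\theta L$ and $C(h^2P')\le4g\theta L^2$. Inequality (7) with $k=L^2$ and $s=1$ gives
$$0.995(L-1)\le4g\Big(1+\frac e{e-1}\Big)<10.33\,g .$$
Hence $g>(L-1)/11\ge1$. It follows that $g=C(P')/C(P)$, and so $1+P'\ge(1+P)^{(L-1)/11}$. ∎

## References

[1] Q. Yang, P. Hassanzadeh, D. Gündüz, and E. Erkip, "Centralized caching and delivery of correlated contents over Gaussian broadcast channels," arXiv:1906.09970, 2019.

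[2] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[3] Q. Yang and D. Gündüz, "Centralized coded caching of correlated contents," arXiv:1711.03798, 2017.

[4] R. M. Gray and A. D. Wyner, "Source coding for a simple network," *Bell Syst. Tech. J.*, vol. 53, no. 9, 1974.

[5] P. Hassanzadeh, A. M. Tulino, J. Llorca, and E. Erkip, "Rate-memory trade-off for caching and delivery of correlated sources," arXiv:1806.07333, 2018.

[6] P. Hassanzadeh, A. Tulino, J. Llorca, and E. Erkip, "Correlation-aware distributed caching and coded delivery," arXiv:1609.05836, 2016.

[7] C.-Y. Wang, S. H. Lim, and M. Gastpar, "Information-theoretic caching: Sequential coding for computing," arXiv:1504.00553, 2015.

[8] R. Timo, S. Saeedi Bidokhti, M. Wigger, and B. C. Geiger, "A rate-distortion approach to caching," arXiv:1610.07304, 2016.

[9] K. Wan, D. Tuninetti, M. Ji, and G. Caire, "On coded caching with correlated files," arXiv:1901.05732, 2019.

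[10] J. Nayak, S. Ramaswamy, and K. Rose, "Correlated source coding for fusion storage and selective retrieval," in *Proc. IEEE ISIT*, 2005.

[11] S. Saeedi Bidokhti, M. Wigger, and A. Yener, "Benefits of cache assignment on degraded broadcast channels," arXiv:1702.08044, 2017.

[12] M. Mohammadi Amiri and D. Gündüz, "Caching and coded delivery over Gaussian broadcast channels for energy efficiency," arXiv:1712.03433, 2017.

[13] S. Li, M. A. Maddah-Ali, Q. Yu, and A. S. Avestimehr, "A fundamental tradeoff between computation and communication in distributed computing," *IEEE Trans. Inf. Theory*, vol. 64, no. 1, 2018.

[14] M. A. Maddah-Ali and U. Niesen, "Decentralized coded caching attains order-optimal memory-rate tradeoff," arXiv:1301.5848, 2013.

[15] P. P. Bergmans, "Random coding theorem for broadcast channels with degraded components," *IEEE Trans. Inf. Theory*, vol. 19, no. 2, 1973.

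[16] P. P. Bergmans, "A simple converse for broadcast channels with additive white Gaussian noise," *IEEE Trans. Inf. Theory*, vol. 20, no. 2, 1974.

[17] A. Chernov, An. Muchnik, A. Romashchenko, A. Shen, and N. Vereshchagin, "Upper semi-lattice of binary strings with the relation 'x is simple conditional to y'," *Theoret. Comput. Sci.*, vol. 271, 2002.

[18] K. G. Larsen, "Higher cell probe lower bounds for evaluating polynomials," in *Proc. IEEE FOCS*, 2012.

[19] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, vol. 44, no. 4, 1998.
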